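\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf A Short Proof of Asymptotic Normality for Doubly Robust Quantile Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile off-policy evaluation uses data logged under one policy to estimate a quantile of the return of another. Xu, Shi, Luo, Wang and Song (2022) introduced a cross-fitted estimator for this task and analyzed it with empirical process theory. Its criterion is neither smooth nor convex. We derive its linear expansion and normal limit from the mean and variance of the score at a fixed point. One weighted integral and Fubini's theorem replace all the maximal inequalities and the separate rate argument. The proof covers any fixed horizon and includes the Monte Carlo error. We also show that the original statement needs two corrections. A randomized target policy can create a first-order bias, which we determine, and the plug-in variance estimator needs an additional regularity condition.
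\end{abstract}

\noindent{\it Keywords: off-policy evaluation, quantile, cross-fitting, non-convex M-estimation.}

\section{Introduction}

Before a treatment rule or a recommendation policy is deployed, its performance often has to be judged from data collected under a different policy. For the mean return, doubly robust (DR) estimators are the standard tool \citep{dudik,zhang,jiang}. When returns are skewed or heavy-tailed, a quantile may be the more useful summary.

Several DR methods are available for quantiles. \citet{diaz} treats missing outcomes. \citet{kmu} fit the outcome model only at a preliminary estimate of the quantile, and \citet{llsz} use such an estimate to obtain a convex criterion. \citet{xu} consider multi-stage studies and minimize an augmented check loss built from a conditional generative model. \citet{lzwg} use a criterion of the same kind for long-term outcomes.

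Our subject is Theorem 1 of \citet{xu}, which asserts asymptotic linearity and normality. Its proof has three parts: consistency, by a maximal inequality for VC classes; the $\sqrt N$ rate, by bracketing and Theorem 3.2.5 of \citet{vw}; and stochastic equicontinuity of the score, by another maximal inequality. It is written for two stages, with the Monte Carlo error set to zero. For ordinary quantiles, the convexity argument of \citet{hp} avoids such tools and needs only pointwise means and variances. It is the closest precedent for our proof, but it does not apply here, because the augmented loss has negative weights.

We make three contributions. (i) We show that pointwise means and variances suffice without convexity. The proof of the expansion and the normal limit uses only the Markov and Cauchy--Schwarz inequalities, Fubini's theorem and the classical central limit theorem. (ii) Under the original assumptions, we prove the original expansion in every case where it is true. It holds if and only if an explicit bias is negligible. This bias is zero for deterministic target policies, and also when the behavior policy is known. (iii) We show that the original assumptions do not justify the plug-in variance estimator, and we prove its consistency under an added condition.

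Some ingredients are borrowed. Writing the check loss as an integral of indicators is the identity of \citet{knight}. Conditioning on the training folds follows \citet{dml}. The final comparison with a quadratic is classical \citep[see][and Theorem 3.2.16 of van der Vaart and Wellner, 1996]{pollard}. Bounding a function by the integral of its derivative is the one-dimensional Sobolev argument. What we add is the weight in \eqref{eq:key} below, which gives the rate and the expansion together.

Section \ref{sec:one} explains the idea with one stage, and Section \ref{sec:many} defines the general estimator. Section \ref{sec:theory} states the results, Section \ref{sec:ex} gives two counterexamples, and Section \ref{sec:conc} concludes. The supplementary material after the references contains the proofs.

\section{Single-Stage Decision Making}\label{sec:one}

Let $X$, $A$ and $R$ be a covariate, an action and a reward. Let $\pi$ be the target policy, $\wh b$ an estimate of the behavior policy, and $\wh w=\pi(A|X)/\wh b(A|X)$. For $0<\tau<1$, put $\rho_\tau(u)=u(\tau-\I\{u<0\})$. The estimator minimizes the average over $N$ subjects of
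\[
\wh w\,\rho_\tau(R-\eta)+(1-\wh w)\frac1M\sum_{j=1}^M\rho_\tau(\wh R^{(j)}-\eta),
\]
where the $\wh R^{(j)}$ are drawn from a fitted law of the reward under $\pi$ given $X$. Since $1-\wh w$ can be negative, the average need not be convex.

It is, however, the integral of its score. Suppose that the true quantile is $0$, and let $D(t)$ be the error in an approximation of the score at $t$. Then, for all $\eta$ at once,
\begin{equation}\label{eq:key}
\left|\int_0^\eta D(t)\,dt\right|\le (N^{-1}+\eta^2)\int_{\mathbb R}\frac{|D(t)|}{N^{-1}+t^2}\,dt,
\end{equation}
because $t^2\le\eta^2$ between $0$ and $\eta$. The expectation of the last integral involves only $\E|D(t)|$ at fixed $t$, and we will see that the integral is $o_p(1)$. A remainder of size $o_p(1)(N^{-1}+\eta^2)$ in the criterion is small enough to locate the minimizer.

\section{Sequential Decision Making}\label{sec:many}

\subsection{Preliminaries}

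We observe $N$ i.i.d.\ copies of $W=(X_1,A_1,R_1,\dots,X_K,A_K,R_K)$, with $K$ fixed and finitely many actions. Write $H_k=(X_1,A_1,R_1,\dots,X_k)$ and $Y=\sum_kR_k$. Let $\pi_k$ and $b_k$ be the target and behavior policies at stage $k$. The parameter $\eta_\tau$ is the $\tau$th quantile of the return $R^*(\pi)$ under $\pi$.

As in \citet{xu}, we assume throughout consistency, sequential randomization, and positivity: $b_k(a|H_k)\ge\epsilon>0$ for all $a$. Define
\[
w_k=\frac{\pi_k(A_k|H_k)}{b_k(A_k|H_k)},\qquad
F_k(t)=\E[w_k\cdots w_K\I\{Y<t\}\mid H_k]\qquad(k\le K),
\]
and $F_{K+1}(t)=\I\{Y<t\}$. By the usual identification formula \citep{robins}, $F_k$ is the conditional cdf of the total return, given $H_k$, when $\pi$ is followed from stage $k$ on. Likewise, $F=\E F_1$ is the cdf of $R^*(\pi)$. All cdfs are taken left-continuous.

\subsection{Quantile Off-Policy Evaluation}

The following weights sum to one:
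\[
a_k=w_1\cdots w_{k-1}(1-w_k)\quad(k\le K),\qquad a_{K+1}=w_1\cdots w_K.
\]
Split the sample into a fixed number $S\ge2$ of folds $\mathcal I_s$ of size $n=N/S$. For a subject in $\mathcal I_s$, the estimates $\wh b_k$ and $\wh F_k$ are fitted on the other folds, and $\wh w_k,\wh a_k$ are the resulting weights. Averages over the sample and over $\mathcal I_s$ are written $\PP_N$ and $\PP_{n,s}$.

Given the data, each subject receives, for each $k\le K$, $M$ i.i.d.\ draws from its $\wh F_k$, independently of the other subjects. Let $\wt F_k$ be their empirical cdf, and set $\wt F_{K+1}=F_{K+1}$. We allow $M=\infty$, meaning $\wt F_k=\wh F_k$. The DR estimator $\wh\eta$ is any measurable minimizer over $\mathbb R$ of $\PP_N\Psi(\eta)$, where
\[
\Psi(\eta)=\sum_{k=1}^{K+1}\wh a_k\int\{\rho_\tau(y-\eta)-\rho_\tau(y)\}\,d\wt F_k(y).
\]
Subtracting $\rho_\tau(y)$ only serves to keep the integrals finite. The estimated score and the oracle score are
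\[
\wh\psi(t)=\sum_{k=1}^{K+1}\wh a_k\wt F_k(t)-\tau,\qquad
\psi^*(t)=\sum_{k=1}^{K+1}a_kF_k(t)-\tau.
\]
Since $\rho_\tau(y-\eta)-\rho_\tau(y)=\int_0^\eta(\I\{y<t\}-\tau)\,dt$ and $\sum_k\wh a_k=1$,
\begin{equation}\label{eq:int}
\Psi(\eta)=\int_0^\eta\wh\psi(t)\,dt.
\end{equation}

\subsection{Variance Estimation}

Let $\wh f_k$ be the density of $\wh F_k$. For a kernel $\kappa$ and a bandwidth $h$, put $\kappa_h(u)=\kappa(u/h)/h$ and
\[
g(t)=\wh a_{K+1}\kappa_h(Y-t)+\sum_{k=1}^K\wh a_k\wh f_k(t).
\]
The DR density and variance estimators are
\[
\wh J_0=\PP_Ng(\wh\eta),\qquad
\wh\sigma^2=\wh J_0^{-2}\,\frac1S\sum_{s=1}^S\PP_{n,s}[\wh\psi(\wh\eta_s)^2].
\]
Here $\wh\eta_s$ may be $\wh\eta$ or any other consistent estimator of $\eta_\tau$.

\section{Theory}\label{sec:theory}

Let $\E_s$ be expectation over the trajectories and draws of fold $s$, given the data in the other folds. Let $\|\cdot\|_s$ be the corresponding $L^2$ norm. The bias caused by estimating the weights is
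\[
B=\frac1S\sum_{s=1}^SB_s,\qquad B_s=\E_s\sum_{k=1}^{K+1}(\wh a_k-a_k)F_k(\eta_\tau).
\]

\begin{lemma}\label{lem:bias}
If at every stage either $\pi_k$ is deterministic or $\wh b_k=b_k$, then $B=0$.
\end{lemma}

\noindent\textbf{Assumptions} (for all $k\le K$ and $s\le S$):
\begin{description}
\item[(A1)] $\|\wh b_k(A_k|H_k)-b_k(A_k|H_k)\|_s=o_p(n^{-1/4})$.
\item[(A2)] $\|\delta(\wh F_k,F_k)\|_s=o_p(n^{-1/4})$, where $\delta$ is total variation distance.
\item[(A3)] $F_k$ has a density $f_k$, bounded uniformly in its argument and in $H_k$.
\item[(A4)] The density $f=\E f_1$ of $R^*(\pi)$ is bounded away from zero near $\eta_\tau$.
\item[(A5)] $\wh b_k(A_k|H_k)\ge\epsilon$ almost surely.
\item[(A6)] $f$ has a finite derivative at $\eta_\tau$.
\end{description}
For variance estimation only, we add the following.
\begin{description}
\item[(A7)] The kernel is bounded, integrable and Lipschitz, with $\int\kappa=1$. The bandwidth satisfies $h\to0$ and $Nh/\log N\to\infty$. For some constant $c$, with probability tending to one, each $\wh f_k$ is bounded by $cN^{1/4}$ and is $N^c$-Lipschitz in $t$, for all histories.
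\end{description}

\begin{remark}
(A1)--(A6) are the assumptions of \citet{xu}, except that we allow rates in probability and omit the upper bounds $1-\epsilon$ on the propensities. Their printed (A2) conditions on $H_1$; we condition on $H_k$, as their definitions and proof do. The condition on $\wh f_k$ in (A7) holds for every Gaussian mixture whose component standard deviations are at least $N^{-1/4}$.
\end{remark}

\begin{theorem}\label{thm}
Assume (A1)--(A6), and let $M\to\infty$ with $N$ at any rate. Then
\[
J_0:=\partial_\eta\E\psi^*(\eta)\big|_{\eta=\eta_\tau}=\E f_1(\eta_\tau)=f(\eta_\tau),\qquad
\sigma^2:=J_0^{-2}\,\E[\psi^*(\eta_\tau)^2]\in(0,\infty),
\]
and the following statements hold.
\begin{enumerate}
\item[(i)] For every target policy,
\[
\wh\eta-\eta_\tau=-J_0^{-1}\{\PP_N\psi^*(\eta_\tau)+B\}+o_p(1)(N^{-1/2}+|B|).
\]
\item[(ii)] The conclusion
\begin{equation}\label{eq:main}
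\sigma^{-1}\sqrt N(\wh\eta-\eta_\tau)
=-\sigma^{-1}J_0^{-1}\sqrt N\,\PP_N\psi^*(\eta_\tau)+o_p(1)
\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,1)
\end{equation}
holds if and only if $\sqrt NB=o_p(1)$. In particular, it holds in the cases of Lemma \ref{lem:bias}.
\item[(iii)] Under (A7), $\wh\sigma^2\to\sigma^2$ in probability. Hence \eqref{eq:main}, when true, remains true with $\wh\sigma$ in place of $\sigma$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Under (A1)--(A7), if $M\to\infty$ and $\sqrt NB=o_p(1)$, the coverage of $\wh\eta\pm\Phi^{-1}(1-\alpha/2)\,\wh\sigma/\sqrt N$ tends to $1-\alpha$, where $\Phi$ is the standard normal cdf.
\end{corollary}

\section{Two Counterexamples}\label{sec:ex}

\citet{xu} state \eqref{eq:main} and its plug-in version with no condition on $B$ and no counterpart of the condition on $\wh f_k$ in (A7). Both claims are false in that generality. In both examples below, $K=1$, $S=2$, $\tau=1/2$ and $\eta_\tau=0$. There are no covariates, and $b=(1/2,1/2)$ on two actions. We write $\phi=\Phi'$.

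\subsection{A Randomized Target Policy}

Let $\pi=b$. Let $R$ be $\mathcal N(-1,1)$ under action 1 and $\mathcal N(1,1)$ under action 2. Take $\wh F_1=F_1$ and $\wh b=(1/2-\gamma,\,1/2+\gamma)$ with $\gamma=N^{-1/3}$. Then (A1)--(A6) hold for large $N$, while
\[
B=\E\big[\wh w_1(\I\{R<0\}-1/2)\big]=\frac{\gamma\{2\Phi(1)-1\}}{1-4\gamma^2}.
\]
By Theorem \ref{thm}(i), $N^{1/3}\wh\eta$ tends in probability to a negative constant, so \eqref{eq:main} fails.

The cause is that the augmentation depends on the history but not on the observed action, unlike that of \citet{dudik} and \citet{jiang}. For the mean return, \citet[Appendix B]{ku} study such an augmentation with a known behavior policy.

\subsection{A Fitted Density with Spikes}\label{sec:spike}

Let $\pi$ always choose action 1, let $\wh b=b$, and let $R\sim\mathcal N(0,1)$ be independent of $A$. Take $\kappa=\phi$, any $h\to0$ with $Nh\to\infty$, and first $M=\infty$. In fold $s$, use the Gaussian mixture
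\[
\wh f_1(y)=\Big(1-\frac1N\Big)\phi(y)+\frac1{Nn}\sum_{j\notin\mathcal I_s}N^5\phi\big(N^5(y-Y_j)\big).
\]
Its total variation error is at most $1/N$. Thus (A1)--(A6) hold, and so does \eqref{eq:main}.

The weights $\wh a_1$ are independent fair signs. With probability tending to $1/4$, their sum is at most $-1$ in each of the two folds. On this event the criterion is strictly concave on every interval free of observed returns, so $\wh\eta=Y_j$ for some $j$. The density trained on $Y_j$ is at least $2\phi(0)N^3$ at this point. Therefore
\[
\wh J_0\le2\phi(0)(h^{-1}-N^2).
\]
As the scores are bounded, $\wh\sigma=O(N^{-2})$ on this event. By \eqref{eq:main}, the Wald interval then has limiting coverage at most $3/4$, whatever its nominal level.

The same happens when $M$ is finite and grows fast enough. Indeed, for fixed $N$ the simulated cdfs converge uniformly as $M\to\infty$. The minimizers therefore approach the set of minimizers for $M=\infty$, and $g$ is continuous.

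\section{Conclusion}\label{sec:conc}

Inequality \eqref{eq:key} turns moment bounds at a fixed point into a uniform approximation of the criterion, which is the role convexity plays for ordinary quantiles. It gives the expansion of the DR estimator under the original assumptions, together with the exact condition for \eqref{eq:main}.

Two limitations remain. First, we treat the estimator as it is defined, a global minimizer, and make no claim about other stationary points. Second, (A7) is sufficient but is not claimed to be minimal. Lemma 3 of \citet{xu} allows non-Lipschitz kernels and asks only for $Nh\to\infty$. Section \ref{sec:spike} shows that some added condition is unavoidable, but we do not know whether the logarithm in (A7) can be removed.

\clearpage
\appendix
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Notation and Basic Identities}

Shift the observed and simulated returns so that $\eta_\tau=0$, and hence $F(0)=\tau$. The letter $C$ denotes constants that do not depend on $N$, $M$, $t$ or the data. Put
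\[
d=\sum_{k=1}^K|\wh b_k(A_k|H_k)-b_k(A_k|H_k)|,\qquad
e_s=\|d\|_s+\sum_{k=1}^K\|\delta(\wh F_k,F_k)\|_s=o_p(N^{-1/4}).
\]
By positivity and (A5), all weights and both scores are bounded by $C$. Since $\wh w_k=w_kb_k/\wh b_k$ and $|b_k/\wh b_k-1|\le d/\epsilon$,
\begin{equation}\label{eq:weights}
|\wh a_k-a_k|\le Cd\quad(k\le K),\qquad |\wh a_{K+1}-a_{K+1}|\le Cd\,a_{K+1}.
\end{equation}
For $k\le K$ we have $\E[w_k|H_k]=1$ and, by the tower property, $\E[w_kF_{k+1}(t)|H_k]=F_k(t)$. Hence
\begin{equation}\label{eq:mart}
\E[a_k|H_k]=0,\qquad \E[w_k\{F_{k+1}(t)-F_k(t)\}|H_k]=0\qquad(k\le K).
\end{equation}
The first identity gives
\begin{equation}\label{eq:mean}
\E\psi^*(t)=\E[a_{K+1}\I\{Y<t\}]-\tau=F(t)-\tau.
\end{equation}
As $f$ is continuous at $0$ by (A6), this proves $J_0=f(0)$, which is positive by (A4).

Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{k=1}^{K+1}a_kF_k(0)-\tau=\{F_1(0)-\tau\}+\sum_{k=1}^Kw_1\cdots w_k\{F_{k+1}(0)-F_k(0)\}.
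\end{equation}
The terms on the right are orthogonal by \eqref{eq:mart}. If $\sigma=0$, they all vanish, which forces $\I\{Y<0\}=\tau$ on $\{a_{K+1}>0\}$. This is impossible because $\E a_{K+1}=1$. So $\sigma>0$.

We use Markov's inequality in the form $\PP(U>\gamma)\le\E\min(1,\E_sU/\gamma)$ for $U\ge0$. In particular, $\E_sU=o_p(1)$ implies $U=o_p(1)$.

\section{Proofs for the Theory Section}

\subsection{Proof of Lemma \ref{lem:bias}}

In either case, $\wh w_k$ is $w_k$ times a function of $H_k$. Identity \eqref{eq:parts} also holds with $\wh a_k,\wh w_k$ in place of $a_k,w_k$, and by \eqref{eq:mart} every term on its right side still has mean zero under $\E_s$. Subtracting the two versions gives $B_s=0$. \qed

\subsection{Lemma \ref{lem:point}: The Score at a Fixed Point}

\begin{lemma}\label{lem:point}
For every $t\in\mathbb R$,
\begin{align*}
\|\wh\psi(t)-\psi^*(0)\|_s&\le C(e_s+M^{-1/2}+|t|^{1/2}),\\
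\big|\E_s[\wh\psi(t)-\psi^*(0)]-\{F(t)-\tau\}-B_s\big|&\le C(e_s^2+e_s|t|^{1/2}).
\end{align*}
\end{lemma}

\begin{proof}
Let $v_k=F_k(t)-F_k(0)$. With all sums over $k\le K+1$,
\[
\wh\psi(t)-\psi^*(0)=
\underbrace{\sum a_kv_k}_{T_1}
+\underbrace{\sum(\wh a_k-a_k)F_k(0)}_{T_2}
+\underbrace{\sum(\wh a_k-a_k)v_k}_{T_3}
+\underbrace{\sum\wh a_k(\wt F_k-F_k)(t)}_{T_4}.
\]
The variable $V=\sum_{k\le K}|v_k|+a_{K+1}|v_{K+1}|$ is bounded. Its mean is at most $C|t|$ by (A3) and \eqref{eq:mean}, so $\|V\|_s\le C|t|^{1/2}$. By boundedness of the weights and \eqref{eq:weights},
\[
|T_1|\le CV,\qquad |T_2|\le Cd,\qquad |T_3|\le CdV.
\]
The last summand of $T_4$ is zero. For $k\le K$, given the data, $\wt F_k(t)$ has mean $\wh F_k(t)$ and variance at most $1/M$. Thus $\|T_4\|_s\le C(e_s+M^{-1/2})$, and the first bound follows.

For the second, $\E_sT_1=F(t)-\tau$ by \eqref{eq:mean}, and $\E_sT_2=B_s$ by definition. Since $\E[a_k|H_k]=0$,
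\[
\E_sT_4=\sum_{k\le K}\E_s\big[(\wh a_k-a_k)(\wh F_k-F_k)(t)\big].
\]
Cauchy--Schwarz now gives $|\E_sT_4|\le Ce_s^2$ and $|\E_sT_3|\le Ce_s|t|^{1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}(i) and (ii)}

By \eqref{eq:int}, $\wh\eta$ minimizes the continuous function $L(\eta)=\int_0^\eta\PP_N\wh\psi(t)\,dt$.

\medskip\noindent\textbf{Step 1}: The minimizer exists and is $O_p(1)$.

For $T>0$, let $U_T=\sum_{k\le K+1}|\wh a_k|\{\wt F_k(-T)+1-\wt F_k(T)\}$. Since $\sum_k\wh a_k=1$,
\[
\wh\psi(t)\le-\tau+U_T\quad(t\le-T),\qquad \wh\psi(t)\ge1-\tau-U_T\quad(t\ge T).
\]
So if $\PP_NU_T<\min(\tau,1-\tau)$, then $L$ attains its minimum, and only in $[-T,T]$. For each sample this occurs for large $T$. Moreover, $\E_sU_T\le C(u_T+e_s)$, where $u_T=\sum_k\E\{F_k(-T)+1-F_k(T)\}$. Markov's inequality gives $\limsup_N\PP(|\wh\eta|>T)\le Cu_T$, which tends to $0$ as $T\to\infty$.

\medskip\noindent\textbf{Step 2}: A uniform approximation of $L$.

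Define
\[
D_s(t)=\PP_{n,s}[\wh\psi(t)-\psi^*(0)]-\{F(t)-\tau\}-B_s,\qquad
\Delta_s=\int_{\mathbb R}\frac{|D_s(t)|}{N^{-1}+t^2}\,dt.
\]
Under $\E_s$, the $n$ summands of $\PP_{n,s}$ are i.i.d. Bounding $\E_s|D_s(t)|$ by the standard deviation plus the absolute mean, Lemma \ref{lem:point} yields
\[
\E_s|D_s(t)|\le C\{N^{-1/2}(e_s+M^{-1/2})+e_s^2\}+C(N^{-1/2}+e_s)|t|^{1/2}.
\]
The substitution $t=u/\sqrt N$ shows that
\[
\int_{\mathbb R}\frac{dt}{N^{-1}+t^2}\le CN^{1/2},\qquad
\int_{\mathbb R}\frac{|t|^{1/2}\,dt}{N^{-1}+t^2}\le CN^{1/4}.
\]
By Fubini's theorem,
\[
\E_s\Delta_s\le C\big(e_s+M^{-1/2}+N^{1/2}e_s^2+N^{-1/4}+N^{1/4}e_s\big)=o_p(1).
\]
Hence $\Delta=S^{-1}\sum_s\Delta_s=o_p(1)$. Put $Z=\PP_N\psi^*(0)+B$ and $\Lambda(\eta)=\int_0^\eta\{F(t)-\tau\}\,dt$. Applying \eqref{eq:key} to each $D_s$ and averaging over folds,
\begin{equation}\label{eq:quad}
|L(\eta)-\Lambda(\eta)-Z\eta|\le\Delta\,(N^{-1}+\eta^2)\qquad\text{for all }\eta\in\mathbb R.
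\end{equation}

\medskip\noindent\textbf{Step 3}: Completing the square.

We have $\PP_N\psi^*(0)=O_p(N^{-1/2})$ and $|B_s|\le Ce_s$, so $Z=o_p(1)$. Since $L(\wh\eta)\le L(0)=0$, Step 1 and \eqref{eq:quad} give $\Lambda(\wh\eta)\le o_p(1)$. The function $\Lambda$ is convex, and $\Lambda(\eta)=J_0\eta^2/2+o(\eta^2)$ as $\eta\to0$, with $J_0>0$. Therefore $\wh\eta=o_p(1)$.

Let $\eta^\circ=-Z/J_0$, which is also $o_p(1)$. At both $\eta=\wh\eta$ and $\eta=\eta^\circ$, \eqref{eq:quad} gives
\[
L(\eta)=\frac{J_0}2(\eta-\eta^\circ)^2-\frac{J_0}2(\eta^\circ)^2+o_p(1)(N^{-1}+\eta^2).
\]
Using $L(\wh\eta)\le L(\eta^\circ)$ and $\wh\eta^{\,2}\le2(\wh\eta-\eta^\circ)^2+2(\eta^\circ)^2$, we obtain
\[
(\wh\eta-\eta^\circ)^2\le o_p(1)\{N^{-1}+(\eta^\circ)^2+(\wh\eta-\eta^\circ)^2\}.
\]
Moving the last term to the left,
\[
\wh\eta-\eta^\circ=o_p(1)(N^{-1/2}+|\eta^\circ|)=o_p(1)(N^{-1/2}+|B|),
\]
which is (i). Equivalently,
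\[
\sqrt N\{\wh\eta+J_0^{-1}\PP_N\psi^*(0)\}=-\{J_0^{-1}+o_p(1)\}\sqrt NB+o_p(1).
\]
This is $o_p(1)$ exactly when $\sqrt NB=o_p(1)$. The central limit theorem for the bounded, centered variable $\psi^*(0)$ completes (ii). \qed

\subsection{Proof of Theorem \ref{thm}(iii)}

\noindent\textbf{Step 1}: The second moment of the score.

Fix $\gamma>0$. By monotonicity of the $\wt F_k$, for all $|t|\le\gamma$,
\[
|\wh\psi(t)-\psi^*(0)|\le|\wh\psi(0)-\psi^*(0)|+\sum_{k\le K+1}|\wh a_k|\{\wt F_k(\gamma)-\wt F_k(-\gamma)\}.
\]
The right side does not depend on $t$. Its $\E_s$-mean is at most $C(e_s+M^{-1/2}+\gamma)$, by Lemma \ref{lem:point}, (A3), \eqref{eq:mean} and $\wh a_{K+1}\le Ca_{K+1}$. Apply Markov's inequality, and let $N\to\infty$ and then $\gamma\to0$. Since $\wh\eta_s=o_p(1)$, this gives $\PP_{n,s}|\wh\psi(\wh\eta_s)-\psi^*(0)|=o_p(1)$. The scores are bounded, so the law of large numbers gives $\PP_{n,s}[\wh\psi(\wh\eta_s)^2]\to\E[\psi^*(0)^2]$ in probability.

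\medskip\noindent\textbf{Step 2}: The density.

Fix $s$, and condition on training data for which the bounds in (A7) hold. The cdf $F_K=\sum_a\pi_K(a|H_K)\PP(Y<\cdot\mid H_K,A_K=a)$ has density at most $C$, and $a_{K+1}\le C\pi_K(A_K|H_K)$. Therefore
\begin{equation}\label{eq:ker}
\E\big[a_{K+1}|\kappa_h(Y-t)|\,\big|\,H_K,A_K\big]\le C.
\end{equation}
Since $d$ is a function of $(H_K,A_K)$, \eqref{eq:weights} and \eqref{eq:ker} show that replacing every $\wh a_k$ by $a_k$ changes $\E_sg(t)$ by at most $CN^{1/4}e_s$. After this replacement, the terms with $k\le K$ have mean zero by \eqref{eq:mart}. So, by \eqref{eq:mean},
\[
\sup_t\Big|\E_sg(t)-\int\kappa(u)f(t+hu)\,du\Big|\le CN^{1/4}e_s=o_p(1).
\]
The integral tends to $f(0)$ as $(t,h)\to(0,0)$, by dominated convergence.

Let $m=h^{-1}+N^{1/2}$. By (A7) and \eqref{eq:ker}, $|g(t)|\le Cm$ and $\E_s[g(t)^2]\le Cm$. For fixed $t$ and $0<\gamma\le1$, Bernstein's inequality bounds the conditional probability of $|(\PP_{n,s}-\E_s)g(t)|>\gamma$ by $2\exp\{-n\gamma^2/(Cm)\}$. This decays faster than every power of $N$, because $N/(m\log N)\to\infty$. The Lipschitz constant of $g$ is at most a power of $N$. A union bound over a grid of polynomial size thus gives
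\[
\sup_{|t|\le1}|(\PP_{n,s}-\E_s)g(t)|=o_p(1).
\]
Since $\wh\eta=o_p(1)$, averaging over folds gives $\wh J_0\to f(0)=J_0$ in probability. Together with Step 1 and Slutsky's lemma, this proves (iii) and the corollary. \qed

\end{document}
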